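\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{The Minimax Value of Adaptive Prompts\\ in Structure-based Transfer Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-based transfer learning improves a sparse regression with sets of predictors suggested by outside agents, such as large language models (LLMs). Existing theory takes these sets as given. An LLM can also be questioned, and the questions can be chosen after looking at the target data. We determine what this is worth. There are $s$ active predictors among $p$. Each agent holds up to $m$ predictors, most of which may be hallucinated, and answers $B$ yes/no prompts, a fraction $\eta$ of them with adversarial errors. Under isotropic Gaussian design we find the minimax risk, with its exact constant, for every budget, support size and amount of omitted signal. Let $I$ be $B$ times the capacity of a binary channel with error rate $\eta$, and suppose the supports cover the signal and, if known, would reduce the target-only risk to a fraction $\rho$. To first order, prompts guided by the data achieve this reduction if and only if $I\ge(1-\sqrt\rho)^2s\log(p/s)$. Prompts that ignore the data achieve it if and only if $I\ge(1-\rho+\rho\log\rho)\,m\log(p/s)$, which can be exponentially more. The optimal guided procedure only asks whether a list contains a relevant predictor, and it is safe against arbitrary agents. A source that knows the target coefficients exactly, and answers arbitrary questions, needs just as many answers.
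\end{abstract}

\noindent\textit{Keywords:} structure-based transfer learning, adaptive prompting, sparse regression, exact minimax risk, group testing, hallucination

\section{Introduction}

A study with few samples and many predictors can gain from outside knowledge of which predictors matter. Ho, Guo and Xu (2026) formalized this as structure-based transfer learning. Several agents, for instance LLMs, each supply a support, with no data or coefficients attached. Their estimator retains the Lasso rate when the supports add few spurious variables, and it is minimax rate optimal under joint coverage. The supports are fixed inputs, each of size comparable to the true one. Their discussion leaves open a theory of adaptive prompting, in which the analyst decides what to acquire.

This question matters because an agent's knowledge need not fit in a short list. An LLM may associate thousands of genomic positions with an outcome, of which ten are active in the target study. When asked for a list, it cannot tell which ten to report. The target data have a complementary weakness: they raise a moderately strong predictor high in a ranking, but leave it among many noise variables. The two sets of false candidates are unrelated, so a dialogue may be far more efficient than a one-way report.

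There are two difficulties. The first is to spend a limited budget well. Strong predictors are cheap to locate and costly to miss, but their strengths are unknown, and an agent can place its errors on the prompts that matter most. The second is to prove that no other dialogue does better, when every answer may depend on both the parameter and the noise in the target sample.

We resolve both for the Gaussian design in which Ho, Guo and Xu state their minimax theorem. Put $L=\log(p/s)$, and let $R_0=2\sigma^2sL/n$ be the target-only minimax risk to first order. Suppose the reliable agents jointly cover the signal with supports of size at most $m=s(p/s)^\gamma$, and each agent's answers can carry $I$ nats. Then
\[
\frac{R_{\rm guided}}{R_0}=\max\Big\{\gamma,\Big(1-\sqrt{\tfrac{I}{sL}}\Big)_+^2\Big\}+o(1),
\qquad
\frac{R_{\rm blind}}{R_0}=\max\Big\{\gamma,\ \varphi\Big(\tfrac{I}{mL}\Big)\Big\}+o(1),
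\]
where $\varphi$ inverts $\rho\mapsto1-\rho+\rho\log\rho$. The first risk allows the prompts to depend on the target data, and the second does not. Guided prompting thus pays only for the $s$ active predictors, while blind prompting pays for all $m$ that the agent holds. Theorem~\ref{thm:minimax} also covers signal that every reliable agent omits.

The result connects three lines of work. First, external supports and LLM scores have been used as priors or penalties (Zhang et al., 2025; Rognon-Vael, Rossell and Zwiernik, 2025; Skinner, Guo and Li, 2026). There the external input is obtained before fitting. Second, Soare, Ammad-ud-din and Kaski (2016) and Daee et al.\ (2017) let the data choose which features to show an expert. These are the closest precedents for our setting. Daee et al.\ find empirically that such choices beat random ones, but neither paper identifies a minimax risk. Without an expert, the exact constant is due to Donoho et al.\ (1992), Su and Cand\`es (2016) and Guo et al.\ (2024). Third, our prompts are group tests (Hwang, 1972; Teo and Scarlett, 2022), and interaction is known to save communication in source coding (Kaspi, 1985; Orlitsky, 1990). Group testing aims to recover the hidden set. Here most of that set is useless, and the loss depends on coefficients that neither party knows.

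We make three contributions. The first is the exact minimax risk of guided and of blind prompting. The second is an explicit guided procedure with a finite-sample bound, which does not need to know the support sizes, the error rate or which agents are reliable. The third is a pair of lower bounds that hold for every design and every kind of question. They show that, answer for answer, a support is as useful as the coefficients themselves.

Section~\ref{sec:setup} defines the problem, Section~\ref{sec:method} gives the procedure, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limits. The paper is theoretical, and all proofs are in the Supplementary Material at the end.

\section{Problem Setup}\label{sec:setup}

The target sample follows $Y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$. The support $S_0$ of $\beta$ has at most $s$ elements, called active. For a set $S$, the vector $\beta_S$ equals $\beta$ on $S$ and zero elsewhere. Norms are Euclidean, logarithms are natural, and $C$ is a universal constant that may change between appearances.

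Agent $k\in[K]$ holds a fixed support $S_k\subseteq[p]$, which the analyst does not observe. A \emph{prompt} is a set $Q\subseteq[p]$, and its correct answer is whether $Q$ meets $S_k$. In words, it asks: ``Is any of these predictors relevant?'' The agents may answer wrongly. They may know $\beta$, the procedure and all earlier prompts, and they may randomize and collude. They learn about the target sample and the analyst's random seed only through the prompts.

A \emph{protocol with budget $B$} sends at most $B$ prompts to each agent and returns an estimate based on the answers and the target sample. Each prompt may depend on the seed and on earlier answers. The protocol is \emph{guided} if its prompts may also depend on the target sample, and \emph{blind} otherwise. Collecting supports first and fitting afterwards is blind, however many follow-up questions are used to collect them.

An agent can fail in three ways. Its support may omit active predictors, its support may contain inactive ones, and its answers may misreport its support. Repeating a prompt does not remove the first two failures.

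\section{Methodology}\label{sec:method}

The procedure ranks the predictors with the target data and searches the ranking for the earliest members of each support. The search returns a short list of candidates, and held-out data decide among them. It is stated for general ordered items, because the optimal blind protocol will use it too.

\begin{algo}[List search]\label{alg:search}
The inputs are items $1,\dots,N$, an agent, a budget $B$ and an integer $M\ge2$. Let $\mu(g)=g^{-1-1/M}/(M+1)$ for integers $g\ge1$, and $\mu(g)=0$ for $g\le0$. Start with an empty list and with weights $w(i,\lambda)=\mu(i)/M$ for $\lambda\in\{0,1/M,\dots,1-1/M\}$. For $t=1,\dots,B$, while unlisted items remain:
\begin{enumerate}
\item Give each unlisted item $i$ the mass $\sum_\lambda\lambda w(i,\lambda)$. Choose an unlisted item $i_t$ with at most half of the total mass strictly on each side of it, and add $i_t$ to the list.
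\item Prompt with the unlisted items $i<i_t$. Set $a_t=1$ for yes and $a_t=-1$ for no.
\item For every unlisted $i$ and every $\lambda$, set
\[
w(i,\lambda)\leftarrow\Big(1-\frac1M\Big)\{1+\lambda a_t\operatorname{sign}(i_t-i)\}\,w(i,\lambda)+\frac{\mu(i-i_t)}{M^2}.
\]
\end{enumerate}
\end{algo}

\begin{algo}[Guided estimator]\label{alg:main}
The inputs are the target sample, $s$, $B$ and a fraction $\alpha\le1/8$. Split the sample into folds of sizes $n_1=n_3=\lceil\alpha n\rceil$ and $n_2=n-2n_1$.
\begin{description}
\item[Stage 1: ranking.] Compute any pilot estimate $\widetilde\beta$ on fold 1. On fold 2 compute
\[
Z=\widetilde\beta+X_{(2)}^\top(Y_{(2)}-X_{(2)}\widetilde\beta)/n_2,
\]
and rank the predictors by decreasing $|Z_j|$.
\item[Stage 2: prompting.] Run Algorithm~\ref{alg:search} on this ranking with each agent, using $M=\lceil L+B/s\rceil$. Let $\widehat S$ be the union of the $K$ lists and the $2s$ top-ranked predictors.
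\item[Stage 3: validation.] Compute $Z'$ in the same way as $Z$, on fold 3. Return the vector $\widehat\beta$ that keeps the $s$ entries of $Z'_{\widehat S}$ of largest magnitude and is zero elsewhere.
\end{description}
\end{algo}

Three features explain the design. First, the weights are refreshed just after each listed item, so a member of $S_k$ costs about the logarithm of its distance from the previous member. Strong predictors are therefore found first and most cheaply. Second, hallucinated members of $S_k$ are unrelated to the noise, so they tend to lie far down the ranking and use little budget. Third, the search never has to confirm a candidate. This allows it to tolerate any error fraction below $1/2$, with the mixture over $\lambda$ adapting to that fraction. The agents see only names of predictors, and Stage 2 takes $O(KBMp)$ arithmetic operations.

Several ingredients are borrowed. Split-sample debiased scores appear in Ndaoud and Tsybakov (2020). Weighted bisection goes back to Horstein (1963) and Rivest et al.\ (1980), and Emamjomeh-Zadeh, Kempe and Singhal (2016) combine it with setting candidates aside. Teo and Scarlett (2022) use prefix tests to find the first defective item. The refresh step adapts the fixed-share update of Herbster and Warmuth (1998), which Emamjomeh-Zadeh et al.\ (2020) brought to searches for a moving target.

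\section{Theoretical Properties}\label{sec:theory}

We give the assumptions, then a finite-sample bound and its consequences, and then the minimax results.

\subsection{Assumptions}

\begin{assumption}[Design and noise]\label{ass:design}
The rows of $X$ are independent $N(0,I_p)$ vectors, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.
\end{assumption}

\begin{assumption}[Reliable agents]\label{ass:agents}
Let $s\le m\le p$ and $0\le\eta<1/2$. For every $k$ in an unknown, possibly empty set $G\subseteq[K]$, we have $|S_k|\le m$, and at most a fraction $\eta$ of the answers given by agent $k$ are wrong. The other agents are unrestricted.
\end{assumption}

\begin{assumption}[Asymptotic regime]\label{ass:regime}
The fraction $\eta$ is fixed, $s\to\infty$, $p/s\to\infty$, $sL/n\to0$ and $\log K=o(L)$.
\end{assumption}

Write $A=\bigcup_{k\in G}S_k$ for the predictors held by reliable agents, and
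\[
c_\eta=\log2+\eta\log\eta+(1-\eta)\log(1-\eta),\qquad I=Bc_\eta .
\]
Assumption~\ref{ass:agents} does not require the errors to be random, and it puts no condition on how the supports overlap. No bound on the nonzero coefficients is assumed, from above or below.

\subsection{Convergence rate}

\begin{theorem}[Risk of the guided estimator]\label{thm:rate}
Under Assumptions~\ref{ass:design} and~\ref{ass:agents}, suppose $2\le L\le\alpha^2n$ and $KM\le p/s$. Put $s_1=|S_0\cap A|$, $v^2=\sigma^2+2\|\widetilde\beta-\beta\|^2$ and $\omega=(2+C\alpha)v^2/n$. Conditionally on fold 1,
\begin{align*}
\E\|\widehat\beta-\beta\|^2\le{}&
\underbrace{\|\beta_{A^c}\|^2\wedge\omega(s-s_1)L}_{\textnormal{omission}}
+\omega\max\Big\{\underbrace{s_1\log\frac ms}_{\textnormal{hallucination}},\
\underbrace{\big(\sqrt{(s_1+1)L}-\sqrt I\big)_+^2}_{\textnormal{budget}}\Big\}\\
&+\frac{Cv^2s\log(KM)}{\alpha n}.
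\end{align*}
\end{theorem}

The omission term is the cost of signal that no reliable agent holds. The hallucination term is the cost of selecting within a support of size $m$, which would remain if that support were revealed. The budget term is the cost of ending the dialogue early, and it does not involve $m$.

\subsection{Implications: Safety and Improvement}

Call the pilot \emph{consistent} if $\E\|\widetilde\beta-\beta\|^2=o(\sigma^2)$ uniformly over $s$-sparse $\beta$. Theorem 5 of Guo et al.\ (2024) states that, under Assumption~\ref{ass:design}, the target-only minimax risk is $\{1+o(1)\}R_0$ when $s/p\to0$ and $sL/n\to0$. A consistent pilot therefore exists whenever $sL=o(\alpha n)$. One may also use the Lasso, which is consistent in probability in this regime (Bellec, Lecu\'e and Tsybakov, 2018). The whole procedure then runs in polynomial time, and Theorem~\ref{thm:rate} applies with $v^2=\{1+o_{\Pp}(1)\}\sigma^2$.

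\begin{corollary}[Safety and improvement]\label{cor:safe}
Under Assumptions~\ref{ass:design}--\ref{ass:regime}, let $B=O(sL)$ and use a consistent pilot.
\begin{enumerate}
\item[(i)] If $\alpha\to0$ slowly enough, then $\E\|\widehat\beta-\beta\|^2\le\{1+o(1)\}R_0$ whatever the agents do.
\item[(ii)] If $\alpha$ is fixed, $S_0\subseteq A$ and $I\ge(s+1)L$, then
$\E\|\widehat\beta-\beta\|^2=O\{\sigma^2s\log(KmL/s)/n\}$.
\end{enumerate}
\end{corollary}

Part (i) keeps the leading constant of the target-only risk. It covers agents that infer the ranking from the prompts and endorse its noise. In part (ii), if $K$ and $m/s$ are polynomial in $L$, the factor $L$ is replaced by $\log L$.

\subsection{Minimax optimality}

Fix $\bar\Delta\ge0$. A \emph{configuration} consists of an $s$-sparse $\beta$, supports and answering strategies that satisfy Assumption~\ref{ass:agents} and $\|\beta_{A^c}\|\le\bar\Delta$. The last constraint follows Ho, Guo and Xu (2026). Let $R_{\rm guided}$ and $R_{\rm blind}$ be the smallest worst-case values of $\E\|\widehat\beta-\beta\|^2$ over configurations that guided and blind protocols with budget $B$ can achieve. Define
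\[
\gamma=\frac{\log(m/s)}{L},\qquad d=1\wedge\frac{\bar\Delta^2}{R_0},\qquad \psi(\rho)=1-\rho+\rho\log\rho .
\]
The function $\psi$ decreases from $1$ to $0$ on $[0,1]$. Let $\varphi$ be its inverse, with $\varphi(b)=0$ for $b>1$.

\begin{theorem}[Exact minimax risks]\label{thm:minimax}
Under Assumptions~\ref{ass:design}--\ref{ass:regime}, for arbitrary sequences $m$, $B$ and $\bar\Delta$,
\begin{align}
\frac{R_{\rm guided}}{R_0}&=d+\max\Big\{(1-d)\gamma,\ \Big(\sqrt{1-d}-\sqrt{\frac I{sL}}\Big)_+^2\Big\}+o(1),\label{eq:guided}\\
\frac{R_{\rm blind}}{R_0}&=d+(1-d)\max\Big\{\gamma,\ \varphi\Big(\frac I{mL}\Big)\Big\}+o(1).\label{eq:blind}
\end{align}
Algorithm~\ref{alg:main} attains \eqref{eq:guided} with $B\wedge\lceil sL/c_\eta\rceil$ prompts per agent, a consistent pilot and $\alpha\to0$ slowly enough. Both formulas remain true if the prompts to agent $k$ may be arbitrary yes/no questions about $S_k$.
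\end{theorem}

The last statement covers any reply of $B$ bits about a support, including a written list. With an unlimited budget, both risks equal $\{d+(1-d)\gamma+o(1)\}R_0$. They approach this limit on different scales, as inverting the two formulas shows.

\begin{corollary}[Number of prompts]\label{cor:budget}
In Theorem~\ref{thm:minimax}, let $\bar\Delta=0$ and $\gamma\le\rho$ for a fixed $\rho\in(0,1)$. A risk of at most $\{\rho+o(1)\}R_0$ is attainable if and only if
\[
B\ge\{(1-\sqrt\rho)^2-o(1)\}\frac{sL}{c_\eta}\quad\text{(guided)},\qquad
B\ge\{\psi(\rho)-o(1)\}\frac{mL}{c_\eta}\quad\text{(blind)}.
\]
\end{corollary}

Halving the risk takes about $0.086\,sL$ nats with guidance and $0.153\,mL$ nats without it. For $s\asymp\log p$ and $m\asymp p^{1/3}$, these are of order $\log^2p$ and $p^{1/3}\log p$. Moreover, whenever $m/s\to\infty$, no blind protocol gains anything at first order from the $O(sL)$ prompts that give a guided protocol the full value of the supports.

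The next result compares structure with the strongest source that data-based transfer could offer, one that knows $\beta$ itself.

\begin{corollary}[Supports are as useful as coefficients]\label{cor:coef}
Under Assumptions~\ref{ass:design} and~\ref{ass:regime}, suppose an agent knows $\beta$ and answers $B$ arbitrary yes/no questions about $(\beta,X,Y)$, at most a fraction $\eta$ of them wrongly. The minimax risk over $s$-sparse vectors is
\[
\big\{\big(1-\sqrt{I/(sL)}\big)_+^2+o(1)\big\}R_0 .
\]
This coincides with \eqref{eq:guided} whenever $\bar\Delta=0$ and $\gamma\le(1-\sqrt{I/(sL)})_+^2$.
\end{corollary}

An agent may also be unable to read all $p$ names. This changes only one parameter.

\begin{proposition}[Limited context]\label{prop:context}
If at most $p'\in[s,p]$ distinct predictors may appear in the prompts, then \eqref{eq:guided} holds with $\gamma$ replaced by $\max\{\gamma,\log(p/p')/L\}$.
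\end{proposition}

The budget terms in the lower bounds come from two finite-sample inequalities that need neither sparsity nor a condition on the design. Write $\MI$ for mutual information.

\begin{theorem}[Limits of advice for any design]\label{thm:converse}
Let $X$ have any law, let $\theta\in\mathbb R^p$ take finitely many values, and let $\varepsilon\sim N(0,\sigma^2I_n)$, the three being independent. For $u\in(0,1]$, let $Y_u=\sqrt uX\theta+\varepsilon$ and let $W_u$ be any further observation. Measure the loss in estimating $\beta=\sqrt u\theta$ by $\|X(\widehat\beta-\beta)\|^2/(2\sigma^2)$. Let $r_0<\infty$ be the Bayes risk given $(X,Y_1)$. Suppose that for every $u$ the Bayes risk given $(X,Y_u,W_u)$ is at most $r\in(0,r_0]$.
\begin{enumerate}
\item[(i)] Then $\sup_u\MI(\theta;W_u\mid X,Y_u)\ge(\sqrt{r_0}-\sqrt r)^2$.
\item[(ii)] If $W_u=W$ for all $u$, and $(\theta,W)$ is independent of $(X,\varepsilon)$, then $\MI(\theta;W)\ge r_0\,\psi(r/r_0)$.
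\end{enumerate}
\end{theorem}

Both bounds can be read from the curve $u\mapsto(r_0-r/u)_+$ on $(0,1]$. Blind advice must serve all signal strengths at once, and it pays the area under the curve. Guided advice can adjust to the strength, and it pays the area of the largest rectangle under the curve. Theorem~\ref{thm:minimax} shows that both prices are sharp.

\section{Discussion}\label{sec:disc}

The results separate two costs of hallucination. A support padded with false predictors limits the accuracy that can be reached, through $\log(m/s)$, and no dialogue avoids this. It also multiplies the number of answers needed by $m/s$, but only if the prompts ignore the data. In this model, an agent is best used to check candidates that the target sample has ranked.

The analysis has limits. The exact constants are proved for isotropic Gaussian design, although Theorem~\ref{thm:converse} holds for any design. Theorem~\ref{thm:minimax} works on the scale $R_0$, so it does not resolve the terms of order $\sigma^2s/n$ studied by Ho, Guo and Xu (2026). The budget is counted per agent, and the best division of a shared budget remains open. Finally, whether an actual LLM answers as if from a fixed support, with a bounded error fraction on long lists, is an empirical question that we have not tested.

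\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{The list search}

\begin{lemma}\label{lem:search}
Let $j_1<j_2<\cdots$ be the items held by the agent, and put $j_0=0$. Suppose at most $\eta B$ answers in Algorithm~\ref{alg:search} are wrong. If $j_F$ is not on the final list, then
\begin{equation}\label{eq:search}
B\Big(c_\eta-\frac4M\Big)\le\sum_{f=1}^F\log\{M^7(j_f-j_{f-1})\}\le F\log\frac{M^7j_F}{F}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that the total weight of the unlisted items never exceeds one. This holds at the start because $\sum_g\mu(g)\le1$. In round $t$, let $b_-$, $b_0$ and $b_+$ be the masses before, at and after $i_t$. The choice of $i_t$ gives $|b_--b_+|\le b_0$. Listing $i_t$ removes weight at least $b_0$, and the factors $1\pm\lambda$ add $a_t(b_--b_+)\le b_0$. The new total is therefore at most $(1-1/M)+1/M=1$.

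Choose $\lambda$ in the grid with $1-2\eta-1/M\le\lambda\le1-2\eta$. Put $y_t=(1-1/M)(1+\lambda)$ if answer $t$ is correct, and $y_t=(1-1/M)(1-\lambda)$ otherwise. All $B$ rounds are played, since $j_F$ is never listed. The function $(1-\eta)\log(1+\lambda)+\eta\log(1-\lambda)$ has derivative at most one and equals $c_\eta$ at $1-2\eta$. Since $\log(1-1/M)\ge-2/M$,
\begin{equation}\label{eq:growth}
\sum_{t=1}^B\log y_t\ge B(c_\eta-3/M).
\end{equation}

Call the smallest unlisted item held by the agent the \emph{target}. The successive targets $k_1<k_2<\cdots$ form a subsequence of $j_1,\dots,j_F$; put $k_0=0$. The target changes only in a round that lists it. There are fewer than $F$ such rounds, and each has $y_t\le2$. When $k_g$ becomes the target, the initialization or the refresh term gives $w(k_g,\lambda)\ge\mu(k_g-k_{g-1})/M^2$.

In every other round, the correct answer is yes exactly when the target precedes $i_t$. The target's weight is then multiplied by at least $y_t$. No weight exceeds one, so
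\[
\sum_{t=1}^B\log y_t\le F\log2+\sum_g\log\{M^2(M+1)(k_g-k_{g-1})^{1+1/M}\}.
\]
Each $k_g-k_{g-1}$ is a sum of consecutive gaps $j_f-j_{f-1}$, and this sum is at most the product of the doubled gaps. Also $2^{5/2}M^2(M+1)\le M^7$. The right side is thus at most $(1+1/M)\sum_{f\le F}\log\{M^7(j_f-j_{f-1})\}$. Combine this with \eqref{eq:growth} and $(1+1/M)(c_\eta-4/M)\le c_\eta-3/M$. The second inequality in \eqref{eq:search} is Jensen's.
\end{proof}

\subsection{From a candidate set to the risk}

In this section we condition on fold 1. We assume $\alpha\le1/8$, $2\le L\le\alpha^2n$, $M\ge L$ and $KM\le p/s$. Put $\ell=\log(KM)$, so that $\log2\le\ell\le L$. Note that $n_2\ge(1-4\alpha)n\ge n/2$.

Let $h=\beta-\widetilde\beta$, and let $\xi$ be the error $Z-\beta$ or $Z'-\beta$ on a fold of size $N$. Then $\xi_j$ is the centered average of $N$ copies of $X_{ij}(X_i^\top h+\varepsilon_i)$, where $X_i$ is the $i$th row. With $v_0^2=\sigma^2+\|h\|^2$, this product is distributed as
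$\tfrac12(v_0+h_j)g_1^2-\tfrac12(v_0-h_j)g_2^2$
for independent standard normal $g_1,g_2$. For real $a_i$, the sum $\sum a_i(g_i^2-1)$ exceeds $2\|a\|\sqrt t+2\|a\|_\infty t$ with probability at most $e^{-t}$ (Boucheron, Lugosi and Massart, 2013, Example 2.12). Hence $\E\xi_j^2\le v^2/N$ and
\begin{equation}\label{eq:tail}
\Pp(\tau_j>t)\le2e^{-t},\qquad\text{where }\tau_j=z^{-1}(|\xi_j|),\quad z(t)=v\big(\sqrt{2t/N}+2t/N\big).
\end{equation}

For a fixed $D\subseteq[p]$ with $|D|\ge2s$, let $\Xi_D$ be the sum of the $2s$ largest $\xi_j^2$ over $D$, and put $t_0=\log(|D|/s)$. Then
\[
\Xi_D^2\le2s\Big[2s\,z(t_0)^4+\sum_{j\in D}z(\tau_j)^4\one\{\tau_j>t_0\}\Big].
\]
Concavity gives $z(t)\le z(t_0)t/t_0$ for $t\ge t_0$, so \eqref{eq:tail} yields $\E\Xi_D^2\le Cs^2z(t_0)^4$. As $t_0\le L\le N$,
\begin{equation}\label{eq:moment}
(\E\Xi_D^2)^{1/2}\le Cv^2s\log(|D|/s)/N.
\end{equation}

From now on $\xi$, $\tau$, $z$ and $\Xi$ refer to fold 2, and primes refer to fold 3. Define the \emph{level} of predictor $j$ as $x_j=(1-1/M)z^{-1}(|Z_j|)$. Put $U=4KM^3$, so that $\log U\le5\ell$. Call $D$ \emph{regular} if $\sum_{i\in D}e^{(1-1/M)\tau_i}\le U|D|$. By \eqref{eq:tail} each summand has mean at most $2M$. A set chosen independently of fold 2 therefore fails to be regular with probability at most $1/(2KM^2)$. If $D$ is regular, then for every $j$,
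\begin{equation}\label{eq:count}
\#\{i\in D\setminus S_0:|Z_i|\ge|Z_j|\}\le U|D|e^{-x_j}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\widehat S$ be any set that is independent of fold 3, contains the $2s$ top-ranked predictors, and has at most $KMs$ elements. Put $\mathcal M=(S_0\cap A)\setminus\widehat S$, and let $\mathcal E$ be an event on which $[p]$ is regular. On $\mathcal E$, every $j\in S_0\setminus\widehat S$ satisfies
\begin{equation}\label{eq:rank}
x_j\le L+\log U,\qquad \operatorname{rank}(j)\le2Upe^{-x_j}.
\end{equation}
Moreover, the output of Stage 3 satisfies
\[
\E\|\widehat\beta-\beta\|^2\le\|\beta_{A^c}\|^2\wedge\omega(s-s_1)L
+\omega\,\E\Big[\one_{\mathcal E}\sum_{j\in\mathcal M}x_j\Big]
+\frac{Cv^2s}{n}\Big\{\frac\ell\alpha+L\sqrt{\Pp(\mathcal E^c)}\Big\}.
\]
\end{lemma}

\begin{proof}
The loss equals $\|\widehat\beta-\beta_{\widehat S}\|^2+\|\beta_{\widehat S^c}\|^2$. Since $\widehat\beta$ is a nearest $s$-sparse vector to $Z'_{\widehat S}$, we have $\|\widehat\beta-\beta_{\widehat S}\|^2\le2\langle\xi',\widehat\beta-\beta_{\widehat S}\rangle$. The first part of the loss is therefore at most $4\Xi'_{\widehat S}$. By \eqref{eq:moment} its mean is at most $Cv^2s\ell/(\alpha n)$.

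At least $s$ of the $2s$ top-ranked predictors are inactive, and they precede every $j\in S_0\setminus\widehat S$. Hence $\|Z_{S_0\setminus\widehat S}\|^2\le\Xi_{[p]}$ and $\|\beta_{\widehat S^c}\|^2\le4\Xi_{[p]}$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the event $\mathcal E^c$ contributes at most $Cv^2sL\sqrt{\Pp(\mathcal E^c)}/n$.

On $\mathcal E$, the same observation and \eqref{eq:count} give $s\le Upe^{-x_j}$ and $\operatorname{rank}(j)\le s+Upe^{-x_j}$, which proves \eqref{eq:rank}. In particular $x_j\le6L$. So $t=z^{-1}(|Z_j|)$ satisfies $t\le x_j+12$ and $2t/n_2\le48\alpha^2$. It follows that
\[
\beta_j^2\le(1+\alpha)z(t)^2+2\xi_j^2/\alpha\le\omega(x_j+12)+2\xi_j^2/\alpha .
\]
Sum this over $j\in S_0\setminus\widehat S$ and use $\E\xi_j^2\le2v^2/n$. At most $s-s_1$ of these indices lie outside $A$. For them use $x_j\le L+5\ell$, or bound their total by $\|\beta_{A^c}\|^2$.
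\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:safe}}\label{sec:proofrate}

We have $|\widehat S|\le2s+KB\le KMs$. Let $\mathcal E$ be the event that $[p]$ and all $S_k$ with $k\in G$ are regular. Then $\Pp(\mathcal E^c)\le M^{-2}\le L^{-2}$. By Lemma~\ref{lem:reduce}, it remains to bound $\sum_{i\in\mathcal M}x_i$ on $\mathcal E$ when $\mathcal M$ is nonempty.

Let $j$ be the first member of $\mathcal M$ in the ranking, and put $x=x_j$. Suppose $j$ is the $f$th member of $S_0\cap A$ in the ranking. Then
\[
\sum_{i\in\mathcal M}x_i\le(s_1-f+1)x .
\]
If $x\le\log(m/s)+\log(UM)$, this is at most $s_1\log(m/s)+6s\ell$, as required.

Otherwise choose $k\in G$ with $j\in S_k$, and suppose $j$ is the $F$th member of $S_k$ in the ranking. By \eqref{eq:count},
\[
F\le f+Ume^{-x}\le f+s/M .
\]
Put $L'=L+\log(2UM^7)$, so that $x\le L'\le L+13\ell$. The search with agent $k$ did not list $j$. Lemma~\ref{lem:search}, \eqref{eq:rank} and $B/M\le s$ give
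\[
I-4s\le F\log\frac{2UM^7pe^{-x}}{F}=F(L'-x)+F\log\frac sF\le\Big(f+\frac sM\Big)(L'-x)+s .
\]
On the other hand, the Cauchy--Schwarz inequality gives
\[
\sqrt{(s_1-f+1)x}+\sqrt{(f+s/M)(L'-x)}\le\sqrt{(s_1+1+s/M)L'}\le\sqrt{(s_1+1)L}+C\sqrt{s\ell}.
\]
The second root on the left is at least $\sqrt I-\sqrt{5s}$. Therefore
\[
(s_1-f+1)x\le(1+\alpha)\big(\sqrt{(s_1+1)L}-\sqrt I\big)_+^2+Cs\ell/\alpha .
\]
Absorbing $1+\alpha$ into $\omega$ proves Theorem~\ref{thm:rate}.

The bound is concave and nondecreasing in $v^2$. After averaging over fold 1, we may thus replace $v^2$ by its mean, which is $\{1+o(1)\}\sigma^2$ for a consistent pilot. If $B=O(sL)$, then $M=O(L)$ and $\ell=o(L)$. Corollary~\ref{cor:safe}(i) follows by taking $G=\varnothing$. In part (ii), the omission and budget terms vanish. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

For an observation $V$ that includes $X$, write $e(V)=\E\|X\{\theta-\E(\theta\mid V)\}\|^2/(2\sigma^2)$. Let $Y'_t=\sqrt tX\theta+\varepsilon'$, where $\varepsilon'$ is a fresh copy of the noise. The conditional form of the identity of Guo, Shamai and Verd\'u (2005) states that
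\begin{equation}\label{eq:immse}
\MI(\theta;Y'_t\mid V)=\int_0^te(V,Y'_a)\,da,
\end{equation}
and the integrand is nonincreasing. Integrating such identities is a known route to lower bounds; see, for example, Reeves, Xu and Zadik (2019). For $u\le1$ we have $e(X,Y_u)\ge r_0$, and the hypothesis reads $e(X,Y_u,W_u)\le r/u$.

(i) Given $X$, the pair $(Y_u,Y'_a)$ is equivalent to $Y_{u+a}$ by sufficiency. Applying \eqref{eq:immse} twice,
\begin{align*}
(1-u)r_0&\le\MI(\theta;Y'_{1-u}\mid X,Y_u)\\
&\le\MI(\theta;W_u\mid X,Y_u)+\MI(\theta;Y'_{1-u}\mid X,Y_u,W_u)\\
&\le\MI(\theta;W_u\mid X,Y_u)+(1-u)r/u .
\end{align*}
At $u=\sqrt{r/r_0}$ we have $(1-u)(r_0-r/u)=(\sqrt{r_0}-\sqrt r)^2$.

(ii) By independence, the chain rule and \eqref{eq:immse},
\[
\MI(\theta;W)\ge\MI(\theta;Y_1\mid X)-\MI(\theta;Y_1\mid X,W)=\int_0^1\{e(X,Y_u)-e(X,Y_u,W)\}\,du .
\]
The integrand is at least $(r_0-r/u)_+$, whose integral is $r_0\psi(r/r_0)$. \qed

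\subsection{Proof of Theorem~\ref{thm:minimax}: upper bounds}

Both formulas are continuous in $d$, $\gamma$, $1\wedge I/(sL)$ and $1\wedge I/(mL)$. Here and in the next two sections, we pass to a subsequence along which these quantities converge.

\paragraph{Guided protocols.}
Fix $\alpha$ and apply Theorem~\ref{thm:rate} with the truncated budget and a consistent pilot. Put $y=s_1/s$ and $g(y)=\max\{y\gamma,(\sqrt y-\sqrt{I/(sL)})_+^2\}$. Truncating the budget does not change $g$ on $[0,1]$. Since $s\to\infty$, the risk divided by $R_0$ is at most
\[
(1+C\alpha)\{d\wedge(1-y)+g(y)\}+o(1).
\]
The function $g$ is nondecreasing and $1$-Lipschitz, so the expression in braces is largest at $y=1-d$. Letting $\alpha\to0$ slowly gives the upper bound in \eqref{eq:guided}.

\paragraph{Blind protocols.}
We learn each support only coarsely, at a resolution that varies randomly across predictors. Let $b$ be the limit of $1\wedge I/(mL)$. If $\max\{\gamma,\varphi(b)\}\to1$, a target-only estimator suffices. Otherwise fix $\rho<1$ strictly above this limit. Then $\psi(\rho)<b$, and we fix an integer $q$ with $\psi(\rho)+3/q<b$.

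Assign each predictor independently to one of $q$ equally likely classes. Class $i$ has threshold $\vartheta_i=1\wedge(\rho q/i)$, which eventually exceeds $\gamma$. The threshold $\vartheta(j)$ of predictor $j$ satisfies
\begin{equation}\label{eq:classes}
\Pp\{\vartheta(j)\ge t\}\le\frac\rho t\quad(t>0),\qquad
\E\{1-\vartheta(j)\}\le\int_\rho^1\Big(1-\frac\rho t\Big)dt+\frac1q=\psi(\rho)+\frac1q .
\end{equation}
Divide class $i$ into $N_i=\lceil me^{(1-\vartheta_i)L}\rceil$ cells, possibly empty, each of size at most $\lceil p/N_i\rceil\le2e^{(\vartheta_i-\gamma)L}$. Order the cells by class, and note that $N_1\le\dots\le N_q$.

Run Algorithm~\ref{alg:search} on the cells with each agent, using $M=\lceil L\rceil$ and $B'=B\wedge\lceil mL/c_\eta\rceil$ prompts. A prompt is a union of cells, and an agent holds a cell if its support meets that cell. Let $D_i$ be the union of the class-$i$ cells that appear on some list. Then
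\[
|D_i|\le2KB'e^{(\vartheta_i-\gamma)L}\le se^{\{\vartheta_i+o(1)\}L}.
\]
The target sample has not been used so far. Now run Stage 1. Let $\widehat S$ contain the $2s$ top-ranked predictors of $[p]$ and of each $D_i$, taking all of $D_i$ if it is smaller. Then run Stage 3. Eventually $|\widehat S|\le2(q+1)s\le KMs$, so Lemma~\ref{lem:reduce} applies.

Fix at most $s$ reliable agents whose supports cover $S_0\cap A$. By \eqref{eq:classes} and Hoeffding's inequality, with probability at least $1-se^{-2m/q^2}=1-o(1)$ they all satisfy
\begin{equation}\label{eq:load}
\sum_{j\in S_k}\{1-\vartheta(j)\}\le m\{\psi(\rho)+2/q\}.
\end{equation}
Suppose such an agent holds $F_i$ cells of class $i$. The gaps ending at these cells sum to at most $qN_i$. By Jensen's inequality and $F_i\log(m/F_i)\le m$, the middle term of \eqref{eq:search} is at most
\begin{align*}
\sum_iF_i\log\frac{M^7qN_i}{F_i}
&\le\sum_iF_i\{(1-\vartheta_i)L+\log(2qM^7)\}+qm\\
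&\le\{\psi(\rho)+2/q+o(1)\}mL .
\end{align*}
The left side of \eqref{eq:search} is at least $\{b-o(1)\}mL$, which is larger. So every cell held by the agent is listed, and every $j\in S_0\cap A$ lies in the set $D_i$ of its class.

Let $\mathcal E$ be the event that \eqref{eq:load} holds for these agents and that $[p],D_1,\dots,D_q$ are regular. The sets $D_i$ are independent of the target sample, so $\Pp(\mathcal E^c)=o(1)$. On $\mathcal E$, a predictor $j\in\mathcal M$ of class $i$ is preceded by at least $s$ inactive members of $D_i$. By \eqref{eq:count},
\[
x_j\le\log(U|D_i|/s)\le\{\vartheta(j)+\zeta\}L
\]
for a deterministic $\zeta\to0$. The classes are independent of $Z$, so \eqref{eq:classes} gives
\[
\E\big[x_j\one\{x_j\le(\vartheta(j)+\zeta)L\}\mid Z\big]\le(\rho+\zeta)L .
\]
By Lemma~\ref{lem:reduce} with a consistent pilot, the risk divided by $R_0$ is at most $(1+C\alpha)\{d\wedge(1-y)+y\rho\}+o(1)$. This is again largest at $y=1-d$. Let $\alpha\to0$ and let $\rho$ decrease to its lower limit. \qed

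\subsection{Proof of Theorem~\ref{thm:minimax}: lower bounds}\label{sec:lower}

Since $sL/n\to0$, there is a sequence $\delta_n\to0$ such that, with probability tending to one,
\[
(1-\delta_n)n\|h\|^2\le\|Xh\|^2\le(1+\delta_n)n\|h\|^2\quad\text{for all $2s$-sparse }h
\]
(Baraniuk et al., 2008). We condition $X$ on this event, which multiplies any risk by at most $1+o(1)$. A quadratic Bayes risk is half the mean squared distance between two independent posterior draws. So for priors on $s$-sparse vectors, and any observation that includes $X$, the Bayes risks for $\|X(\widehat\beta-\beta)\|^2$ and $n\|\widehat\beta-\beta\|^2$ agree within factors $1\pm\delta_n$.

The next lemma is a version of the classical sparse lower bound (Donoho et al., 1992; Su and Cand\`es, 2016).

\begin{lemma}\label{lem:prior}
Let $T$ be a uniform $k$-subset of $D\subseteq[p]$, where $1\le k\le s$ and $\kappa=|D|/k\to\infty$. Let $\beta=a\one_T$ with $na^2/(2\sigma^2)\le(1-\delta)\log\kappa$ for a fixed $\delta\in(0,1)$. The Bayes risk for $\|\widehat\beta-\beta\|^2$ given $(X,Y)$ is $\{1-o(1)\}ka^2$.
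\end{lemma}

\begin{proof}
Let $\pi_j$ be the posterior probability that $j\in T$, and let $J$ be a uniform element of $T$. The Bayes risk equals $ka^2(1-\E\pi_J)$. Let $\Pp_0$ be the law under which predictor $J$ is removed from the response, and put $\Lambda=d\Pp/d\Pp_0$. Under $\Pp$ and given $(X,T,J)$, we have $\log\Lambda\sim N(\nu,2\nu)$ with $\nu\le(1+\delta_n)(1-\delta)\log\kappa$. Thus $\Pp(\Lambda>\kappa^{1-\delta/2})\to0$.

Under $\Pp_0$ and given $(X,Y,T\setminus\{J\})$, the index $J$ is uniform on $|D|-k+1$ values. Since $\sum_j\pi_j=k$, eventually $\E_0\pi_J\le2/\kappa$. Hence $\E\pi_J\le o(1)+2\kappa^{-\delta/2}\to0$.
\end{proof}

\paragraph{The answering strategy.}
Fix a protocol, allowing arbitrary yes/no questions about the supports. Take $G=\{1\}$, and let the other agents always answer no. By appending prompts whose answers are ignored, we may assume that agent 1 receives exactly $B$.

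Let $\mathcal W$ be the set of binary words of length $B$ in which every prefix has at most a fraction $\eta$ of ones. Agent 1 draws $\chi$ uniformly from $\mathcal W$, independently of everything else, and reverses its $t$th answer when $\chi_t=1$. It then satisfies Assumption~\ref{ass:agents} wherever the original protocol stops.

For $B\ge1$, every word with $k=\lfloor\eta B\rfloor$ ones has a cyclic shift in $\mathcal W$. This is the cycle lemma: start just after a maximum of the partial sums of $\chi_t-k/B$. Hence $|\mathcal W|\ge\binom Bk/B$, and Stirling's formula gives
\[
B\log2-\log|\mathcal W|\le I^+:=I+C\log(B+1).
\]
Let $W$ consist of the seed and the answers. The answers have entropy at most $B\log2$. Given $(\beta,S_1,X,Y)$ and the seed, they are in bijection with $\chi$, so they have entropy $\log|\mathcal W|$. Therefore
\begin{equation}\label{eq:info}
\MI(\beta;W\mid X,Y)\le I^+,\qquad\text{and for blind protocols}\quad\MI(S_1;W)\le I^+ .
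\end{equation}
The second bound uses that $S_1$ and the seed already determine the bijection when the protocol is blind.

\paragraph{Omitted signal.}
Split $[p]$ into sets $P_1$ and $P_2$ of size at least $\lfloor p/2\rfloor$. Fix $\delta\in(0,1)$, and put
\[
s_2=\lfloor ds\rfloor,\qquad s_1=s-s_2,\qquad a^2=2(1-\delta)\sigma^2L/n .
\]
Take $\beta=\beta^{(1)}+a\one_{T_2}$, where $T_2$ is a uniform $s_2$-subset of $P_2$. The pair $(\beta^{(1)},S_1)$ will be independent of $T_2$, with $\operatorname{supp}\beta^{(1)}\subseteq S_1\subseteq P_1$, $\|\beta^{(1)}\|_0\le s_1$ and $|S_1|\le m$. These configurations are admissible, because $\|\beta_{A^c}\|^2=s_2a^2\le\bar\Delta^2$.

To bound the loss on $P_2$, reveal $\beta^{(1)}$, $S_1$, $\chi$ and the seed. The answers are then functions of the sample. By Lemma~\ref{lem:prior} with $\delta/2$, the mean loss on $P_2$ is at least $\{(1-\delta)d-o(1)\}R_0$, whatever the law of $(\beta^{(1)},S_1)$. This is enough if $d\to1$, so assume $s_1\asymp s$.

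For the loss on $P_1$, treat $T_2$ as part of the seed. This is legitimate because an analyst who observes $X\beta^{(1)}+\varepsilon$ can generate the remaining term. We apply \eqref{eq:info} to this reduced problem. Let $2\sigma^2r/n$ be the supremum of the mean loss on $P_1$ over the priors below. The worst-case risk of the protocol, divided by $R_0$, is at least
\begin{equation}\label{eq:split}
(1-\delta)d+\frac r{sL}-o(1).
\end{equation}

\paragraph{Hallucination.}
Suppose $\gamma$ has a positive limit. Fix $S_1\subseteq P_1$ of size $m\wedge|P_1|$. Draw $\beta^{(1)}$ as in Lemma~\ref{lem:prior}, with $D=S_1$, $k=s_1$ and the largest amplitude allowed there. The answers add no information about $\beta^{(1)}$, so
\begin{equation}\label{eq:lowa}
r/(sL)\ge(1-\delta)(1-d)\gamma-o(1).
\end{equation}
This holds trivially if $\gamma\to0$.

\paragraph{Budget, guided protocols.}
Let $T_1$ be a uniform $s_1$-subset of $P_1$. Put $S_1=T_1$, $\theta=a\one_{T_1}$ and $\beta^{(1)}=\sqrt u\theta$ for $u\in(0,1]$. By Lemma~\ref{lem:prior}, the quantity $r_0$ of Theorem~\ref{thm:converse} equals $\{1-\delta+o(1)\}s_1L$. The Bayes risks in its hypothesis are at most $(1+\delta_n)r$. If this exceeds $r_0$, the next bound is immediate. Otherwise it follows from part (i) and \eqref{eq:info}:
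\begin{equation}\label{eq:lowb}
(1+\delta_n)r\ge\big(\sqrt{r_0}-\sqrt{I^+}\big)_+^2 .
\end{equation}
If $I\ge sL$, the budget term in \eqref{eq:guided} is zero. Otherwise $I^+=I+o(sL)$. Combining \eqref{eq:split}--\eqref{eq:lowb} and letting $\delta\to0$ proves \eqref{eq:guided}.

\paragraph{Budget, blind protocols.}
If $\gamma\to1$ or $I\ge mL$, then \eqref{eq:lowa} suffices. So assume $m\le N:=|P_1|$ and $I^+=I+o(mL)$. Draw $J_1,\dots,J_m$ from $P_1$ without replacement. Put $S_1=\{J_1,\dots,J_m\}$ and $T_1=\{J_1,\dots,J_{s_1}\}$, and define $\theta$ and $\beta^{(1)}$ as before. The value of $r_0$ is unchanged. Because the protocol is blind, $W$ does not depend on $u$, and $(\theta,W)$ is independent of $(X,\varepsilon)$.

Given $W$, the $J_i$ are exchangeable, so the conditional entropies $H(J_i\mid J_1,\dots,J_{i-1},W)$ are nonincreasing in $i$. Since $N!/(N-m)!\ge(N/e)^m$, the second bound in \eqref{eq:info} gives
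\[
H(J_1,\dots,J_{s_1}\mid W)\ge\frac{s_1}mH(J_1,\dots,J_m\mid W)\ge\frac{s_1}m\{m\log(N/e)-I^+\}.
\]
The unconditional entropy of $(J_1,\dots,J_{s_1})$ is at most $s_1\log N$. Therefore $\MI(\theta;W)\le s_1+s_1I^+/m$. Theorem~\ref{thm:converse}(ii) now gives
\[
(1+\delta_n)r\ge r_0\,\varphi\Big(\frac{s_1+s_1I^+/m}{r_0}\Big)=r_0\,\varphi\Big(\frac{I/(mL)+o(1)}{1-\delta}\Big).
\]
Combining this with \eqref{eq:split} and \eqref{eq:lowa}, and letting $\delta\to0$, proves \eqref{eq:blind}. \qed

\subsection{Proofs of Corollary~\ref{cor:coef} and Proposition~\ref{prop:context}}

For the upper bound in Corollary~\ref{cor:coef}, ask whether $Q$ meets $S_0$, and apply \eqref{eq:guided} with $m=s$ and $\bar\Delta=0$. For the lower bound, take $s_2=0$ in Section~\ref{sec:lower}. The first bound in \eqref{eq:info} holds for arbitrary questions about $(\beta,X,Y)$, and hence so does \eqref{eq:lowb}.

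For the upper bound in Proposition~\ref{prop:context}, run Stage 2 on the $p'$ top-ranked predictors only. If the predictor $j$ of Section~\ref{sec:proofrate} has rank at most $p'$, the argument is unchanged. Otherwise \eqref{eq:rank} gives $x\le\log(p/p')+\log(2U)$, so that $\sum_{i\in\mathcal M}x_i\le s_1\log(p/p')+6s\ell$.

For the lower bound, put $\kappa=p/p'$. We may assume that $(\log\kappa)/L$ has a positive limit. Add one more prior to Section~\ref{sec:lower}: let $S_1=T_1$ be a uniform $s_1$-subset of $P_1$, and let $\beta^{(1)}=a'\one_{T_1}$ with $na'^2/(2\sigma^2)=(1-\delta)\log\kappa$. Let $\pi_j$ be the posterior inclusion probabilities given the sample and $W$, with $\pi_j=0$ on impossible transcripts. Set $V_j=1$ if $j$ appears in a prompt and $V_j=\pi_j$ otherwise. Then $\sum_jV_j\le2p'$.

Let $J$ be a uniform element of $T_1$. Delete $J$ from the agent's support, keeping the sample, the seed and $\chi$ fixed. This does not change $V_J$, because the two dialogues agree until $J$ first appears in a prompt. After the deletion, the whole vector $V$ is a function of the sample, the seed, $\chi$ and $T_1\setminus\{J\}$. The change of measure in Lemma~\ref{lem:prior} therefore gives
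\[
\E\pi_J\le\E V_J\le o(1)+\kappa^{1-\delta/2}\frac{2p'}{|P_1|-s_1+1}\to0 .
\]
Hence $r\ge\{1-\delta-o(1)\}s_1\log\kappa$. Together with \eqref{eq:split}--\eqref{eq:lowb}, this completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Daee, P., Peltola, T., Soare, M. and Kaski, S. (2017). Knowledge elicitation via sequential probabilistic inference for high-dimensional prediction. \emph{Mach. Learn.} 106.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B} 54.

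Emamjomeh-Zadeh, E., Kempe, D., Mahdian, M. and Schapire, R. E. (2020). Interactive learning of a dynamic structure. \emph{Proc. ALT}.

Emamjomeh-Zadeh, E., Kempe, D. and Singhal, V. (2016). Deterministic and probabilistic binary search in graphs. \emph{Proc. STOC}.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Mach. Learn.} 32.

Ho, H. Y. A., Guo, X. and Xu, S. (2026). Structure-based transfer learning. arXiv preprint, September 2026.

Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} 9.

Hwang, F. K. (1972). A method for detecting all defective members in a population by group testing. \emph{J. Amer. Statist. Assoc.} 67.

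Kaspi, A. H. (1985). Two-way source coding with a fidelity criterion. \emph{IEEE Trans. Inform. Theory} 31.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

Orlitsky, A. (1990). Worst-case interactive communication I: two messages are almost optimal. \emph{IEEE Trans. Inform. Theory} 36.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rivest, R. L., Meyer, A. R., Kleitman, D. J., Winklmann, K. and Spencer, J. (1980). Coping with errors in binary search procedures. \emph{J. Comput. System Sci.} 20.

Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

Skinner, C., Guo, Y. and Li, M. (2026). LLM sparsity prior for robust feature selection. arXiv:2605.23102.

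Soare, M., Ammad-ud-din, M. and Kaski, S. (2016). Regression with $n\to1$ by expert knowledge elicitation. arXiv:1605.06477.

Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44.

Teo, B. and Scarlett, J. (2022). Noisy adaptive group testing via noisy binary search. \emph{IEEE Trans. Inform. Theory} 68.

Zhang, E. et al. (2025). LLM-Lasso: a robust framework for domain-informed feature selection and regularization. arXiv preprint.

\endgroup
\end{document}
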